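# Combining with Finitely Axiomatized Theories of the Shared Sorts: Finite Models and Tactful Beavers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which theories can be disjointly combined with every decidable, finitely axiomatized theory whose sorts are exactly the finitely many shared ones. Decidability refers to quantifier-free satisfiability. For one sort, gentleness is known to be sufficient, and it is necessary for combination with the wider class of decidable theories with computable finite spectra. The exact answer to our question is a weaker property, *tactfulness*: besides two computability conditions, the finite cardinalities that the theory omits must be effectively immune to NP. Tactful theories are stably finite and finitely witnessable. Using a relative of the Busy Beaver function, we construct tactful theories whose finite models are as sparse as any computable bound prescribes, and we axiomatize them finitely with one unshared sort. A one-sorted, finitely axiomatized, tactful theory that is not gentle would answer Asser's complement problem negatively. For each $k$, we do construct a one-sorted, finitely axiomatized, non-gentle theory that combines with all the theories in question whose axioms use at most $k$ variables.

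## 1 Introduction

This paper grows out of [22], where Toledo, Zohar and Barrett charted the relationships between seven properties used in theory combination. To separate the finite model property from finite witnessability, they built theories whose finite cardinalities are values of the Busy Beaver function. Such theories need infinitely many axioms, and the conclusion of [22] proposes finiteness of the axiomatization as a further property to study.

That property matters for combination itself. Several successors of the Nelson–Oppen method [13] ask much of one theory so as to ask little of the other. A decidable shiny [18] or strongly polite [9, 3] theory can be combined with every decidable theory. In the one-sorted setting, Fontaine [7] proved that the weaker property of gentleness suffices if the other theory is also finitely axiomatized.

Przybocki, Toledo and Zohar [15] recently proved converses, again for one sort. Only shiny theories combine with all decidable theories, and only gentle theories combine with all decidable theories that have computable finite spectra. The second class contains the decidable finitely axiomatized theories, but it is much larger. So the case that Fontaine considered remained open: **which theories can be combined with every decidable, finitely axiomatized theory?**

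The natural guess is the gentle ones. We show that this guess is wrong, and we find the right answer for any finite number of shared sorts. Call a theory a *partner* if it is decidable, finitely axiomatized, and has only the shared sorts. The restriction on sorts cannot be dropped (Section 4.5). Our results are the following.

1. A theory combines with every partner if and only if it is *tactful* (Theorem 1). The theory itself may have any axiomatization and further sorts. Roughly, it may refuse infinitely many finite cardinalities, provided that no NP machine can single out large refused ones.
2. Of the seven properties of [22], exactly three are necessary for this: the finite model property, stable finiteness and finite witnessability (Theorem 2).
3. There are tactful theories with extremely sparse finite models, which are therefore not gentle. With one unshared sort they can be finitely axiomatized (Theorems 4 and 5).
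4. If first-order spectra are closed under complement, then every one-sorted, finitely axiomatized, tactful theory is gentle (Theorem 3). Unconditionally, there are one-sorted, finitely axiomatized, non-gentle theories that combine with all partners having a prescribed bound on the number of variables (Theorem 6).

Several ideas come from earlier work. Bounding models by halting times in order to defeat combination is due to Bonacina et al. [2], and probing a theory with test theories is the method of [15]. The undecidable combinations of [2, 19] can be obtained over finite signatures, but they use infinitely many axioms. Our finitely axiomatized test theories (Theorem 7) combine Fagin's theorem [5], an argument in the spirit of Kleene [10] and Craig and Vaught [4], and a coding of relations in the style of Marker [12]. The immunity condition adapts notions of Post [14] and Smullyan [16]; resource-bounded immunity goes back to [6]. Other variants of gentleness and shininess appear in [15, 20, 21]. They concern one sort, and they constrain the other theory through its spectra rather than its axiomatization.

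**Outline:** Section 2 fixes the terminology. Section 3 defines tactfulness and relates it to combinability and to the known properties. Section 4 presents the examples and the construction of partners. Section 5 lists what remains open. All proofs of the theorems are in the appendices.

## 2 Preliminary Notions

### 2.1 Many-sorted Logic

Signatures are countable and effectively presented, and domains are non-empty. A *theory* $\mathcal T$ is the class of interpretations that satisfy a set $Ax(\mathcal T)$ of sentences. It is *finitely axiomatized* if its signature and $Ax(\mathcal T)$ are finite. It is *decidable* if $\mathcal T$-satisfiability of quantifier-free formulas is decidable. The letters $\varphi,\psi$ denote quantifier-free formulas.

We fix a set $S=\{\sigma_1,\dots,\sigma_d\}$ of *shared* sorts, with $d\ge1$. Every theory has these sorts, and its other sorts are *private*. The combination $\mathcal T\oplus\mathcal U$ is axiomatized by $Ax(\mathcal T)\cup Ax(\mathcal U)$, after a renaming that leaves only $S$ and its equalities in common. The two theories are *combinable* if $\mathcal T\oplus\mathcal U$ is decidable. A **partner** is a decidable, finitely axiomatized theory without private sorts.

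A *point* is an element of $\Omega=\{1,2,\dots,\omega\}^d$, ordered coordinatewise. The *norm* of a point $n$ is $\|n\|=\max_r n_r$. The point is *finite* if $\|n\|<\omega$, and *infinite* otherwise. We write ${\uparrow}X$ for the set of points that are greater than or equal to some element of $X$.

The *size* of an interpretation is the point that lists the cardinalities of its shared sorts, with $\omega$ standing for any infinite cardinal. The *spectrum* $Spec_{\mathcal T}(\varphi)$ is the set of sizes of $\mathcal T$-interpretations that satisfy $\varphi$.

For a finite point $x$, the formula $dist_x$ says, for each $r$, that $x_r$ fresh variables of sort $\sigma_r$ are pairwise distinct. Thus
$$Spec_{\mathcal T}(\varphi\wedge dist_x)=Spec_{\mathcal T}(\varphi)\cap{\uparrow}\{x\}.$$
For a finite set $X$ of finite points and $M\in\mathbb N$, let $X[M]$ consist of the points obtained from some $x\in X$ by replacing one coordinate $x_r$ with $\max(x_r,M+1)$. Then
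$${\uparrow}(X[M])=\{n\in{\uparrow}X:\|n\|>M\}.$$

### 2.2 Theory Combination Properties

All properties are taken with respect to $S$. The seven properties of [22] are as follows.

- $\mathcal T$ is *stably infinite* if every non-empty spectrum contains $(\omega,\dots,\omega)$.
- It is *smooth* if a formula satisfied by a $\mathcal T$-interpretation is also satisfied by one with any prescribed, coordinatewise larger, cardinalities on $S$.
- It is *convex* if a conjunction of literals that entails a disjunction of equalities between variables of shared sorts entails one of them.
- It has the *finite model property* if every non-empty spectrum contains a finite point.
- It is *stably finite* if every point of a spectrum lies above a finite point of that spectrum.
- It is *finitely witnessable* if there is a computable map $wit$ on quantifier-free formulas with two properties. First, $\varphi$ is $\mathcal T$-equivalent to $\exists\vec w.\,wit(\varphi)$, where $\vec w$ lists the new variables. Second, if $wit(\varphi)$ is $\mathcal T$-satisfiable, then it holds in a $\mathcal T$-interpretation in which every element of a shared sort is the value of one of its variables.
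- It is *strongly finitely witnessable* if the second property also holds for $wit(\varphi)\wedge\delta$, for every *arrangement* $\delta$. An arrangement is a complete specification of the equalities and disequalities among finitely many variables of shared sorts.

For a decidable shiny theory one can compute from $\varphi$ a finite set $X$ of finite points with $Spec_{\mathcal T}(\varphi)={\uparrow}X$. When $d=1$, a theory is *gentle* if each spectrum is a finite set of numbers or the complement in $\Omega$ of one, and this description is computable from $\varphi$.

### 2.3 Spectra and NP

An *NP family* is a sequence $(W_i)_{i\in\mathbb N}$ of sets of finite points such that the relation $n\in W_i$ is in NP when $i$ and $n$ are written **in unary**. In particular, this relation is decidable.

We also use formulas, tuples and finite sets as indices, by reading their string codes as binary numbers. Codes are chosen so that an index can be parsed in polynomial time and bounds every number occurring in it. For an infinite signature, the names of symbols are padded if necessary. Numbers that code nothing index the empty set.

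A theory has *NP finite spectra* if the sets of finite points of its spectra form an NP family, indexed by formulas. Every finitely axiomatized theory without private sorts has this property: guess an interpretation of the given size, and evaluate the axioms and the formula.

For a one-sorted sentence $\chi$, let $Sp(\chi)$ be the set of cardinalities of its finite models. Such sets are called *first-order spectra*. They are exactly the sets of positive integers that are in NP when written in unary [8, 5]. *Asser's problem* [1] asks whether they are closed under complement. A negative answer would imply $\mathrm{NP}\ne\mathrm{coNP}$.

## 3 Relationships between combination properties

### 3.1 General Theories

The spectrum of a shiny theory has the form ${\uparrow}X$. We ask for this shape only at the infinite points, and we keep track of the finite points that are missing.

**Definition 1.** A *frame* for $\varphi$ in $\mathcal T$ is a pair $(X,N)$, where $X$ is a finite set of finite points and $N\in\mathbb N$, such that:

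- **(F1)** every $n\in Spec_{\mathcal T}(\varphi)$ with $\|n\|>N$ lies in ${\uparrow}X$;
- **(F2)** every infinite point of ${\uparrow}X$ lies in $Spec_{\mathcal T}(\varphi)$.

The *gaps* of the frame are the points of ${\uparrow}X\setminus Spec_{\mathcal T}(\varphi)$. By (F2), they are finite points.

**Definition 2.** $\mathcal T$ is *tactful* if it satisfies the following conditions.

- **(T1)** It is decidable, given $\varphi$ and a finite point $n$, whether $n\in Spec_{\mathcal T}(\varphi)$.
- **(T2)** A computable function assigns to each $\varphi$ a frame $(X_\varphi,N_\varphi)$. We write $Gap(\varphi)$ for its set of gaps.
- **(T3)** For every NP family $(W_i)$ there is a total computable function $g$ such that, for all $\varphi$ and $i$,
$$W_i\subseteq Gap(\varphi)\quad\Longrightarrow\quad\|n\|\le g(\varphi,i)\ \text{ for all } n\in W_i.$$

$\mathcal T$ is *gapless* if it satisfies (T1) and (T2) with frames that have no gaps.

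Condition (T1) is known as having *computable finite spectra* [19]. Decidable shiny theories are gapless, and gapless theories are tactful. For $d=1$, being gapless is the same as being gentle.

**Theorem 1.** *For any theory $\mathcal T$, possibly with private sorts, the following are equivalent.*

1. *$\mathcal T$ is tactful.*
2. *$\mathcal T$ is combinable with every decidable theory that has NP finite spectra.*
3. *$\mathcal T$ is combinable with every decidable, finitely axiomatized theory whose set of sorts is $S$.*

The implication from 1 to 2 is a combination method. After purification, the two formulas determine a threshold. Sizes up to the threshold are checked one by one. For larger sizes it suffices to ask the other solver whether its formula has a large enough model. That model may have a size that $\mathcal T$ refuses, but (T3) then guarantees another model of a size that $\mathcal T$ accepts.

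The implication from 3 to 1 says that no method can cover more theories. It also shows which of the known properties are indispensable.

**Theorem 2.** *A theory that is combinable with every partner is decidable, stably finite and finitely witnessable, and it has the finite model property. Already for one sort, it need not be stably infinite, smooth, convex or strongly finitely witnessable.*

### 3.2 Theories with Certifiable Gaps

If the absence of a model of a given size can be certified in polynomial time, then the gaps themselves form an NP family, and (T3) bounds them.

**Theorem 3.**

1. *Suppose that the sets of finite points outside $Spec_{\mathcal T}(\varphi)$ form an NP family, indexed by $\varphi$. Then $\mathcal T$ is combinable with every partner if and only if it is gapless.*
2. *If first-order spectra are closed under complement, the same equivalence holds for every finitely axiomatized $\mathcal T$ without private sorts.*

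So, among one-sorted theories whose finite spectra are decidable in polynomial time in unary, Fontaine's theorem is optimal even for finitely axiomatized partners.

## 4 A catalogue of examples

### 4.1 The Table

Table 1 summarizes our examples. Until Section 4.5 there is a single shared sort.

| Theory | Private sorts | Finitely axiomatized | Gentle | Combinable with |
|---|---|---|---|---|
| $\mathcal T_{\le2}$ | 0 | yes | yes | all partners |
| $\mathcal T_\varsigma$ | 0 | no | no | not all partners |
| $\mathcal T_{inv}$ | 0 | yes | no | not all partners |
| $\mathcal B_f$ | 0 | no | no | all partners |
| $\mathcal B_f^+$ | 1 | yes | no | all partners |
| $\mathcal D_k$ | 0 | yes | no | all partners with at most $k$ variables per axiom |

*Table 1. Examples with one shared sort.*

### 4.2 The Simple Cases

The theory $\mathcal T_{\le2}$ of sets with at most two elements is gentle, hence tactful. The Busy Beaver theory $\mathcal T_\varsigma$ of [22] is not finitely witnessable, so by Theorem 2 it fails to combine with some partner. The same holds for every theory of [22] that lacks finite witnessability or stable finiteness.

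These two properties are not sufficient. Let $\mathcal T_{inv}$ be axiomatized by
$$\forall x.\ s(s(x))=x\wedge s(x)\ne x.$$
Any $k\ge1$ elements of a model generate a submodel with at most $2k$ elements. Hence $\mathcal T_{inv}$ is decidable, stably finite and finitely witnessable. However, all large odd numbers are gaps of any frame for $x=x$, which violates (T3). By Theorem 1, some partner is not combinable with $\mathcal T_{inv}$. In particular, *there are two one-sorted, finitely axiomatized, decidable theories whose combination is undecidable.*

### 4.3 New Theories: A Beaver for Sentences

Fix a one-sorted signature with infinitely many function and predicate symbols of every arity, and code its sentences as binary strings. Let $|\chi|$ be the length of $\chi$. Let $\mu(\chi)=\min Sp(\chi)$, with $\mu(\chi)=\omega$ if $\chi$ has no finite model.

One can hold a Busy Beaver contest among the sentences that have finite models, in which $\chi$ scores $\mu(\chi)$. The theory $\mathcal T_\varsigma$ keeps only the scores of the champions of its contest, and so loses computability. We instead keep every score that reaches a qualifying mark. For a function $f$, let
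$$B_f=\{\mu(\chi): f(|\chi|)\le\mu(\chi)<\omega\}.$$
Let $\mathcal B_f$ be the theory over the empty one-sorted signature whose axioms exclude each finite cardinality outside $B_f$.

**Theorem 4.** *Let $f$ be computable and strictly increasing, with $f(\ell)\ge4^\ell$. Then $B_f$ is decidable and has fewer than $2^\ell$ elements below $f(\ell)$, for every $\ell$. The theory $\mathcal B_f$ is tactful, but it is not gentle, smooth or strongly finitely witnessable.*

Thus a theory that omits just the odd cardinalities fails to combine with some partner, while $\mathcal B_f$ can omit almost all cardinalities and combine with every partner.

### 4.4 New Theories: Finitely Many Axioms

The same behaviour occurs when both theories are finitely axiomatized.

**Theorem 5.** *For $f$ as in Theorem 4, there is a finitely axiomatized theory $\mathcal B_f^+$, with one shared and one private sort, whose set of model sizes is $B_f\cup\{\omega\}$. It is tactful, but it is not gentle, smooth or strongly finitely witnessable.*

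By Theorem 3, removing the private sort would settle Asser's problem. We can remove it if the number of variables in the partner's axioms is bounded. Variables may be reused, and there is no bound on the number or length of the axioms.

**Theorem 6.** *For every $k\ge1$ there is a one-sorted, finitely axiomatized, decidable theory $\mathcal D_k$ that is not gentle and is combinable with every partner whose axioms use at most $k$ variables each.*

### 4.5 Generating Partners

The necessity of tactfulness rests on a general way to build partners with prescribed spectra. Here $d$ is again arbitrary.

**Definition 3.** A sequence $(C_j)_{j\in\mathbb N}$ of subsets of $\Omega$ is *admissible* if:

- **(A1)** the sets of finite points of the $C_j$ form an NP family;
- **(A2)** some algorithm, given $j$ and allowed to ask questions "is $n_r>m$?" about a point $n$, halts if and only if $n\notin C_j$;
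- **(A3)** it is decidable, given $j$ and a finite point $x$, whether $C_j$ contains a point $n\ge x$.

**Theorem 7.** *For every admissible sequence $(C_j)$ there are a partner $\mathcal U$ and a computable sequence of quantifier-free formulas $\gamma_j$ such that*
$$Spec_{\mathcal U}(\gamma_j)=\{n\in C_j:\|n\|>j\}.$$

This theorem also explains why partners have no private sorts. Take two sorts. Let $C_j$ contain $(2,\omega)$, together with $(1,\omega)$ if the $j$-th Turing machine never halts. This sequence is admissible. Now declare the second sort of the resulting theory private. Its combination with the gentle theory of one-element sets is undecidable, because $\gamma_j$ is satisfiable in it exactly when the $j$-th machine never halts.

## 5 Conclusion

Tactfulness is the exact condition for combination with all decidable, finitely axiomatized theories of the shared sorts. It implies the finite model property, stable finiteness and finite witnessability, and for one sort it is strictly weaker than gentleness. The separating examples are built by diagonalization, and we make no claim that their thresholds are small enough for practice.

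Two questions remain. The first is whether some one-sorted, finitely axiomatized theory is tactful without being gentle. Theorem 6 approximates such a theory, and Theorem 3 shows that finding one would separate NP from coNP. The second is whether tactfulness is still necessary when the partner's axioms must be universal. Our proof of Theorem 7 uses alternating quantifiers.

## A Preliminaries of the Appendix

"Countable" includes finite. Besides compactness, we use the following classical results.

- *Löwenheim–Skolem:* every point of $Spec_{\mathcal T}(\varphi)$ is the size of a countable $\mathcal T$-interpretation that satisfies $\varphi$.
- *Dickson's lemma:* every set of finite points has finitely many minimal elements.
- *Trakhtenbrot's theorem* [23]: it is undecidable whether a relational sentence has a finite model.
- *Fagin's theorem* [5]: if an isomorphism-closed class of finite structures over a finite, non-empty relational signature is in NP, then it is the class of finite models of an existential second-order sentence.

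Part 1 of the next lemma is standard [17, 7, 15].

**Lemma 1.**

1. *$\mathcal T\oplus\mathcal U$ is decidable if and only if it is decidable, given $\varphi$ and $\psi$, whether $Spec_{\mathcal T}(\varphi)$ meets $Spec_{\mathcal U}(\psi)$.*
2. *Suppose that a sequence of finite points of $Spec_{\mathcal T}(\varphi)$ is constant or strictly increasing in each coordinate. Then its coordinatewise supremum lies in $Spec_{\mathcal T}(\varphi)$.*

*Proof.* Suppose that $\varphi$ and $\psi$ have as a conjunct the same arrangement of their common variables. Then $\varphi\wedge\psi$ is $\mathcal T\oplus\mathcal U$-satisfiable exactly when the two spectra meet. One direction follows by taking reducts. For the other, take countable interpretations of the same size, and identify their shared domains by bijections that respect the common variables.

By disjunctive normal form, purification and a case split on arrangements, any quantifier-free formula is effectively equisatisfiable with a finite disjunction of such conjunctions. Conversely, any $\varphi$ and $\psi$ can be renamed to have no common variables. This proves part 1.

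For part 2, apply compactness to $Ax(\mathcal T)\cup\{\varphi\}$, together with sentences that fix the constant coordinates and make the other coordinates exceed each natural number. ∎

Let $\tau(e)\in\{1,2,\dots,\omega\}$ be the running time of the $e$-th Turing machine on the blank tape.

**Lemma 2.** *Let $Q(y,e)$ be a decidable relation. There is an algorithm that, given any $y$ such that $Q(y,e)$ holds whenever $\tau(e)=\omega$, finds an $e$ with $Q(y,e)$ and $\tau(e)<\omega$.*

*Proof.* If there were no such $e$, then $Q(y,\cdot)$ would decide the halting problem. So a dovetailed search finds one. ∎

Finally, we view a structure with sorts $S$ as a one-sorted structure on the disjoint union $D$ of its domains, with predicates for the sorts and for the graphs of its symbols. An $m$-ary relation on $D$ is called *global*. It amounts to $d^m$ sorted relations. A sentence about $D$ and global relations translates into a sorted sentence: expand each quantifier into a conjunction or disjunction over the sorts, and replace ill-sorted atoms by falsity. An *ESO sentence* has the form $\exists\vec R.\,\theta$, where $\theta$ is first-order and $\vec R$ lists global relations. Functions are quantified through their graphs.

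## B Proof of Theorem 7

Let $\Gamma$ be the signature that has, for each sort $\sigma_r$, a constant $a_r$, a function $s_r:\sigma_r\to\sigma_r$ and a unary predicate $P_r$. In a $\Gamma$-structure, the *index* of $\sigma_r$ is the least $j$ such that $P_r(s_r^j(a_r))$ holds, if there is one. In that case $a_r,s_r(a_r),\dots,s_r^j(a_r)$ are distinct, so $\sigma_r$ has more than $j$ elements.

Let $K$ be the class of $\Gamma$-structures in which either

- no sort has an index, or
- exactly one sort has an index, say $j$, and the size of the structure lies in $C_j$.

**Lemma 3.** *If $(C_j)$ satisfies (A1) and (A2), there is an ESO sentence whose countable models are exactly the countable members of $K$.*

*Proof.* The sort $\sigma_r$ has no index exactly when some set contains $a_r$, is closed under $s_r$ and is disjoint from $P_r$. Call this ESO sentence $\nu_r$. We will construct ESO sentences $\Theta_r$ such that a countable structure in which $\sigma_r$ has index $j$ satisfies $\Theta_r$ exactly when its size lies in $C_j$. ESO is closed under conjunction and disjunction, so the required sentence is
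$$\bigwedge_r\nu_r\ \vee\ \bigvee_r\Big(\Theta_r\wedge\bigwedge_{l\ne r}\nu_l\Big).$$

Fix $r$, and consider a countable structure of size $n$ in which $\sigma_r$ has index $j$. Associate with it an infinite word. The letter at position $m\in\mathbb N$ lists the truth values of
$$P_r(s_r^m(a_r)),\quad n_1>m,\quad\dots,\quad n_d>m.$$
By (A2), a fixed deterministic Turing machine with a single one-way infinite tape, started on this word, halts exactly when $n\notin C_j$. It reads $j$ from the first track and answers the questions about $n$ from the other tracks.

In the space-time diagram of this machine, each cell is labelled by a tape symbol and, if the head is there, by a state. The label of $(t+1,u)$ is a fixed function of the labels of $(t,u-1)$, $(t,u)$ and $(t,u+1)$. For $u=0$ it is a fixed function of the last two. Let $Run$ be the ESO sentence asserting the existence of:

1. a linear order on $D$, with a least element $0$, in which every non-maximal element $u$ has an immediate successor $u+1$;
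2. for each $l$, a bijection from the domain of $\sigma_l$ onto a downward closed set $I_l\subseteq D$;
3. a function $c$ from $D$ to the domain of $\sigma_r$, with $c(0)=a_r$ and $c(u+1)=s_r(c(u))$;
4. a labelling of $D\times D$ such that:
   - cell $(0,u)$ holds the letter given by $P_r(c(u)),\ u\in I_1,\ \dots,\ u\in I_d$;
   - row $0$ has the head, in the initial state, in column $0$ and nowhere else;
   - the local rules hold whenever all the cells that they mention exist;
   - no halting state occurs.

If $n\in C_j$, then $Run$ holds. Indeed, identify $D$ with an initial segment of $\mathbb N$, take $I_l=\{m:m<n_l\}$, and restrict the true diagram to $D\times D$.

Conversely, suppose that $D$ is infinite and $Run$ holds. The elements $0,1,2,\dots$ form an initial segment of the order. For each such element $m$ we have $c(m)=s_r^m(a_r)$, and $m\in I_l$ exactly when $n_l>m$. By induction on rows, the labelling of $\mathbb N\times\mathbb N$ is the true diagram. So the machine never halts, and $n\in C_j$.

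It remains to exclude the unwanted finite structures. Since an index is smaller than $|D|$, (A1) and Fagin's theorem give an ESO sentence $Fin$ that holds in a finite structure exactly when $\sigma_r$ has an index $j$ and the size lies in $C_j$. Let $Inf$ assert that some function $D\to D$ is injective but not surjective. Then $\Theta_r=Run\wedge(Fin\vee Inf)$ is as required. ∎

Adding the quantified relations to the signature would let quantifier-free formulas inspect the computations, which could destroy decidability. The next lemma conceals them.

**Lemma 4.** *Let $\exists\vec R.\,\theta$ be an ESO sentence over a finite signature $\Gamma'$ with sorts $S$. There is a finitely axiomatized theory $\mathcal U$ over $\Gamma'\cup\Delta$, where $\Delta$ consists of new predicate symbols, such that:*

1. *the $\Gamma'$-reduct of every model of $\mathcal U$ satisfies $\exists\vec R.\,\theta$;*
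2. *if a $\Gamma'$-structure satisfies $\exists\vec R.\,\theta$ and $E\subsetneq D$, then any interpretation of $\Delta$ on $E$ extends to one on $D$ that makes the structure a model of $\mathcal U$.*

*Proof.* For each $R$ in $\vec R$, put into $\Delta$ a global relation $H_R$ with two more arguments. The axiom of $\mathcal U$ is $\theta$ with each $R(\vec x)$ replaced by $\exists y\,\forall z.\,H_R(\vec x,y,z)$. Part 1 is immediate.

For part 2, choose relations $\vec R$ that satisfy $\theta$, and choose $u\in D\setminus E$. Give $H_R(\vec x,y,z)$ the truth value of $R(\vec x)$ whenever $y=u$ or $z=u$. Give it the prescribed value when all its arguments are in $E$, and make it false otherwise.

If $R(\vec x)$ holds, then $y=u$ witnesses $\exists y\,\forall z.\,H_R(\vec x,y,z)$. If $R(\vec x)$ fails, then $z=u$ refutes every $y$. So the axiom holds. ∎

*Proof of Theorem 7.* Let $\mathcal U$ come from applying Lemma 4 to the sentence of Lemma 3. Put
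$$\gamma_j=\bigvee_r\Big(P_r(s_r^j(a_r))\wedge\bigwedge_{m<j}\neg P_r(s_r^m(a_r))\Big).$$
A countable model of $\mathcal U$ that satisfies $\gamma_j$ has its reduct in $K$. So its size lies in $C_j$ and has norm greater than $j$.

Conversely, let $n\in C_j$ with $n_r>j$. There is a countable $\Gamma$-structure of size $n$ in which $\sigma_r$ has index $j$ and $P_l$ is empty for all $l\ne r$. It lies in $K$, so it expands to a model of $\mathcal U$. Hence $\gamma_j$ has the stated spectrum.

It remains to decide whether a given $\psi$ is $\mathcal U$-satisfiable. Let $V$ consist of the subterms of $\psi$ and the constants $a_r$, and let $k=|V|$. A *sketch* is a sorted set $E$ with at most $k$ elements, together with:

- interpretations on $E$ of all predicates and constants, and of the variables of $\psi$;
- partial interpretations of the functions $s_r$,

such that all terms in $V$ are defined and $\psi$ is true. We can list the sketches up to isomorphism. An interpretation satisfies $\psi$ exactly when it extends a copy of a sketch.

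First check all interpretations whose size has norm at most $k$. This is possible because $\mathcal U$ is finitely axiomatized. In any larger interpretation, $E$ is a proper subset of $D$. By Lemmas 3 and 4, it therefore suffices to decide, for each sketch, whether its $\Gamma$-part extends to a countable member of $K$ whose size has norm greater than $k$.

Let $x$ be the size of $E$. Say that $\sigma_r$ has index $j$ *in the sketch* if $j$ is least such that $s_r^j(a_r)$ is defined and satisfies $P_r$. These indices can be computed, and they persist in every extension. Moreover, for every $n\ge x$ there is an extension of size $n$ with no further index: let $s_r$ fix every element at which it was undefined. Consequently:

- if no sort has an index in the sketch, the answer is yes;
- if two or more sorts do, the answer is no;
- if exactly one sort does, with index $j$, the answer is yes exactly when $C_j$ meets ${\uparrow}(\{x\}[k])$.

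The last condition is decidable by (A3). ∎

We record a variant for Appendix E.

**Lemma 5.** *Let $C\subseteq\Omega$ be such that the constant sequence $C_j=C$ satisfies (A1) and (A2). There is a finitely axiomatized theory $\mathcal T_C$ with sorts $S$, over a relational signature, whose set of model sizes is $C$. If $\varphi$ has $k$ variables, $n\in C$ and $\|n\|>k$, then $n\in Spec_{\mathcal T_C}(\varphi)$ exactly when $\varphi$ holds in some interpretation of size $n$, regardless of the axioms.*

*Proof.* Conjoin the sentence of Lemma 3 with $\gamma_0$, and quantify the symbols of $\Gamma$ existentially. The result is an ESO sentence over the empty signature. It holds in a countable structure exactly when the size lies in $C$. Apply Lemma 4. For the last claim, take as $E$ the set of values of the variables of $\varphi$. ∎

## C Proof of Theorem 1

### C.1 Sufficiency

Let $\mathcal T$ be tactful, and let $\mathcal U$ be decidable with NP finite spectra. Let $W_{\langle\psi,X\rangle}$ be the set of finite points of $Spec_{\mathcal U}(\psi)\cap{\uparrow}X$. This is an NP family, so (T3) provides a function $g$. Given $\varphi$ and $\psi$, put
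$$i=\langle\psi,X_\varphi\rangle,\qquad M=\max\big(N_\varphi,\,g(\varphi,i)\big).$$
We claim that $Spec_{\mathcal T}(\varphi)$ meets $Spec_{\mathcal U}(\psi)$ if and only if

- (a) they share a point of norm at most $M$, or
- (b) $\psi\wedge dist_x$ is $\mathcal U$-satisfiable for some $x\in X_\varphi[M]$.

A common point of norm greater than $M$ lies in ${\uparrow}X_\varphi$ by (F1), and so yields (b). Conversely, suppose that (b) holds. Then $Spec_{\mathcal U}(\psi)$ contains a point $n\in{\uparrow}X_\varphi$ with $\|n\|>M$. If $n$ is infinite, it lies in $Spec_{\mathcal T}(\varphi)$ by (F2). If $n$ is finite, then $n\in W_i$ and $\|n\|>g(\varphi,i)$, so $W_i\not\subseteq Gap(\varphi)$. Since $W_i\subseteq{\uparrow}X_\varphi$, some point of $W_i$ lies in $Spec_{\mathcal T}(\varphi)$. This proves the claim.

Conditions (a) and (b) are decidable, so Lemma 1 shows that statement 1 implies statement 2. Partners have NP finite spectra, so statement 2 implies statement 3.

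### C.2 Necessity

Assume that $\mathcal T$ is combinable with every partner, and write $Spec(\varphi)$ for $Spec_{\mathcal T}(\varphi)$.

**Lemma 6.** *$\mathcal T$ satisfies (T1). Moreover, for each admissible sequence $(C_j)$, it is decidable, given $\varphi$ and $j$, whether $Spec(\varphi)$ meets $C_j$.*

*Proof.* Consider the theory that has on each sort a linear order and predicates $First$, $Last$ and $Next$, subject to the universal closures of
$$First(x)\to x\le y,\qquad Last(x)\to y\le x,\qquad Next(x,y)\to\big(x<y\wedge(z\le x\vee y\le z)\big).$$
It is universal and relational, so a formula with $k$ variables that is satisfiable in it is satisfiable at norm at most $k+1$. Hence it is a partner. For a finite point $n$, take the conjunction over all sorts $\sigma_r$ of
$$First(x_1)\wedge Next(x_1,x_2)\wedge\dots\wedge Next(x_{n_r-1},x_{n_r})\wedge Last(x_{n_r}).$$
Its spectrum is $\{n\}$, so Lemma 1 gives (T1).

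For the second claim, points of norm at most $j$ are checked using (T1) and (A1). The remaining points are handled by Theorem 7 and Lemma 1. ∎

A *box* is a product of $d$ intervals $[a,b]$ with $1\le a\le b\le\omega$. The finite unions of boxes, indexed by their descriptions, form an admissible sequence. Indeed, (A1) is clear. A point outside a box violates one of its bounds, which finitely many questions reveal, and this gives (A2). For (A3), compare $x$ with the upper corners. So we can decide whether $Spec(\varphi)$ meets a given finite union of boxes. In particular, we can decide whether it contains a given point.

**Lemma 7.** *Let $p\in Spec(\varphi)$ be infinite.*

1. *Every $q\ge p$ lies in $Spec(\varphi)$.*
2. *There is a finite $x\le p$ such that every infinite $q\ge x$ lies in $Spec(\varphi)$.*

*Proof.* For part 1, let $C_e=\{p,q\}$ if $\tau(e)=\omega$, and $C_e=\{q\}$ otherwise. These sets have no finite points, which gives (A1). We have $n\notin C_e$ exactly when $n\ne q$ and, in addition, $n\ne p$ or $\tau(e)<\omega$. Each of these conditions is detected in finite time when it holds, which gives (A2). Finally, $C_e$ contains a point above $x$ exactly when $x\le q$, which gives (A3).

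If $\tau(e)=\omega$, then $C_e$ meets $Spec(\varphi)$. By Lemmas 6 and 2, it also does so for some $e$ with $\tau(e)<\omega$. Hence $q\in Spec(\varphi)$.

For part 2, fix $r$. Let $q^{r,e}$ be the point with $r$-th coordinate $\omega$, and with $l$-th coordinate $\min(p_l,\tau(e))$ for $l\ne r$. It is decidable whether a coordinate of $q^{r,e}$ exceeds a given number. So the singletons $\{q^{r,e}\}$, indexed by $e$, form an admissible sequence.

If $\tau(e)=\omega$, then $q^{r,e}\ge p$, so $q^{r,e}\in Spec(\varphi)$ by part 1. Lemmas 6 and 2 give an $e_r$ with $\tau(e_r)<\omega$ and $q^{r,e_r}\in Spec(\varphi)$.

Put $m=\max_r\tau(e_r)$ and $x_l=\min(p_l,m)$. An infinite $q\ge x$ has $q_r=\omega$ for some $r$. Then $q\ge q^{r,e_r}$, and part 1 applies. ∎

**Lemma 8.** *$\mathcal T$ satisfies (T2).*

*Proof.* We first show that each $\varphi$ has a frame. Consider the finite points $x$ such that every infinite $q\ge x$ lies in $Spec(\varphi)$, and let $X$ be the set of minimal ones. It is finite by Dickson's lemma, and it satisfies (F2). By Lemma 7, every infinite point of $Spec(\varphi)$ lies in ${\uparrow}X$.

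Suppose that infinitely many finite points of $Spec(\varphi)$ lie outside ${\uparrow}X$. Choose a sequence of distinct such points that is constant or strictly increasing in each coordinate. Its supremum is infinite and lies in $Spec(\varphi)$ by Lemma 1, so it lies above some $x\in X$. Then almost all terms of the sequence lie above $x$, a contradiction. Hence (F1) holds for some $N$.

Next, it is decidable whether a given pair $(X,N)$ is a frame for $\varphi$. Condition (F1) says that $Spec(\varphi)$ misses $\{n:\|n\|>N\}\setminus{\uparrow}X$, which is effectively a finite union of boxes. By Lemma 7, (F2) holds exactly when $Spec(\varphi)$ contains the finitely many points obtained from an element of $X$ by setting one coordinate to $\omega$. So a search finds a frame. ∎

**Lemma 9.** *$\mathcal T$ satisfies (T3), for any computable choice of frames.*

*Proof.* Fix an NP family $(W_i)$. The *rank* of a point $p$ is its number of infinite coordinates. Its *slice* is
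$$L_p=\{n\in\Omega: n_r=p_r\text{ whenever }p_r<\omega\}.$$
Note that $p$ is the greatest element of $L_p$. By induction on $k\le d$, we construct a computable function $g_k(\varphi,i,p)$, defined for all $\varphi$, all $i$ and all $p$ of rank $k$, such that
$$W_i\subseteq Gap(\varphi)\quad\Longrightarrow\quad\|n\|\le g_k(\varphi,i,p)\ \text{ for all }n\in W_i\cap L_p.$$
The case $k=d$ is the lemma, since then $L_p=\Omega$. For $k=0$, take $g_0(\varphi,i,p)=\|p\|$.

Let $k>0$, and let $p$ have rank $k$. For a finite $n\in L_p$, put $low(n)=\min\{n_r:p_r=\omega\}$. For $t\ge1$, let $h(t)$ be the maximum of $g_{k-1}(\varphi,i,p')$ over the points $p'$ obtained from $p$ by replacing one infinite coordinate with a number at most $t$. The function $h$ is total and non-decreasing, and it is computable uniformly in $\varphi,i,p$. By the induction hypothesis,
$$W_i\subseteq Gap(\varphi)\quad\Longrightarrow\quad\|n\|\le h(low(n))\ \text{ for all }n\in W_i\cap L_p.\tag{$*$}$$

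*The test sequence.* For $j=\langle\varphi,i,p,e\rangle$, consider the following procedure $\Pi_j$.

1. Run the $e$-th machine until it halts.
2. In rounds $t=\tau(e)+1,\ \tau(e)+2,\ \dots$, test whether some $n\in W_i\cap L_p$ has $low(n)=t$ and $\|n\|\le h(t)$.
3. When such an $n$ is found, idle for $\|n\|$ steps and halt.

Each single round terminates. Let $\lambda_j\le\omega$ be the running time of $\Pi_j$, on a fixed machine that takes $j$ as input. Define
$$C_j=\{n\in L_p:\ \|n\|\le\lambda_j,\text{ and }n\text{ is infinite or }n\in W_i\}.$$

*Admissibility.* Condition (A1) holds because, for finite $n$, the inequality $\|n\|\le\lambda_j$ is checked by simulating $\Pi_j$ for $\|n\|$ steps.

For (A2), we have $n\notin C_j$ exactly in the following cases: $n\notin L_p$; or $\Pi_j$ halts and $\|n\|>\lambda_j$; or $n$ is finite and not in $W_i$. Each case is detected in finite time.

For (A3), let $x$ be a finite point. If $x\not\le p$, answer no. Otherwise, run the $e$-th machine for $\|x\|$ steps and, if it halts, carry out the rounds with $t\le\|x\|$. If one of them succeeds, we can compute $\lambda_j$ and list the finite set $C_j$. In every other case the answer is yes:

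- If $\lambda_j=\omega$, then $p\in C_j$ and $p\ge x$.
- If $\lambda_j<\omega$, then $\Pi_j$ finds a point $n$ in a round $t>\|x\|$. This point lies in $C_j$, thanks to the idling. It agrees with $p$ where $p$ is finite, and its other coordinates are at least $t$. Hence $n\ge x$.

*The bound.* If $p\notin{\uparrow}X_\varphi$, then $L_p$ contains no gaps, and we put $g_k(\varphi,i,p)=0$.

Otherwise $p\in Spec(\varphi)$, by (F2). Whenever $\tau(e)=\omega$ we have $\lambda_j=\omega$, and so $p\in C_j\cap Spec(\varphi)$. By Lemmas 6 and 2, we can compute from $\varphi,i,p$ an $e$ such that $\tau(e)<\omega$ and $C_j$ meets $Spec(\varphi)$. Put $g_k(\varphi,i,p)=h(\tau(e))$. This computation terminates whether or not $W_i\subseteq Gap(\varphi)$.

Suppose now that $W_i\subseteq Gap(\varphi)$. All finite points of $C_j$ are gaps, so $C_j$ must contain an infinite point. Hence $\lambda_j=\omega$, which means that no round succeeds. By $(*)$, every $n\in W_i\cap L_p$ therefore has $low(n)\le\tau(e)$. By $(*)$ again, $\|n\|\le h(\tau(e))$. ∎

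Lemmas 6, 8 and 9 show that statement 3 implies statement 1. This completes the proof of Theorem 1.

## D Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\mathcal T$ be combinable with every partner. Combining it with the partner that has no symbols and no axioms shows that it is decidable. By Theorem 1, it is tactful.

Let $p\in Spec_{\mathcal T}(\varphi)$ be infinite. By (F1), $p\ge x$ for some $x\in X_\varphi$. The finite points $n$ with $x\le n\le p$ have unbounded norm, and they form a constant NP family. By (T3), one of them is not a gap, so it lies in $Spec_{\mathcal T}(\varphi)$. This proves stable finiteness, and with it the finite model property.

If $\varphi$ is $\mathcal T$-unsatisfiable, let $wit(\varphi)=\varphi$. Otherwise, use (T1) to find a finite $n\in Spec_{\mathcal T}(\varphi)$. Let $wit(\varphi)$ be the conjunction of $\varphi$ with the equalities $w=w$, for $n_r$ fresh variables $w$ of each sort $\sigma_r$. In an interpretation of size $n$, these variables can name all elements of the shared sorts. So $wit$ is a witness.

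Finally, $\mathcal T_{\le2}$ is tactful, but it is neither stably infinite nor smooth. It is not convex, because it entails $x=y\vee y=z\vee x=z$ but none of the three disjuncts. Theorem 4, proved independently in Appendix E, gives a tactful theory that is not strongly finitely witnessable. ∎

*Proof of Theorem 3.* Gapless theories are tactful, so Theorem 1 gives one direction of part 1. For the other, let $\mathcal T$ be tactful. By hypothesis, the sets $W_{\langle\varphi,X\rangle}$ of finite points of ${\uparrow}X\setminus Spec_{\mathcal T}(\varphi)$ form an NP family. Let $g$ be given by (T3), and put
$$M=\max\big(N_\varphi,\ g(\varphi,\langle\varphi,X_\varphi\rangle)\big).$$
Since $W_{\langle\varphi,X_\varphi\rangle}=Gap(\varphi)$, every gap has norm at most $M$. Hence $(X_\varphi[M],M)$ is a frame without gaps, and it is computable from $\varphi$.

In part 2, $\mathcal T$ has NP finite spectra. Code each pair $(i,n)$ as one positive integer by iterated Cantor pairing. In unary, coding and decoding take polynomial time. So the codes of the pairs $(\varphi,n)$ with $n$ finite and $n\in Spec_{\mathcal T}(\varphi)$ form a first-order spectrum. If its complement is also a first-order spectrum, the hypothesis of part 1 holds. ∎

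## E Proofs for the New Theories of Table 1

In this appendix there is one shared sort. Let $A$ be a set of positive integers.

We say that $A$ *catches* a set of sentences if there is a computable function $b$ with the following property: every $\chi$ in the set that has a finite model of cardinality at least $b(\chi)$ has a model whose cardinality is in $A$.

We say that a theory $\mathcal T$ *follows* $A$ if:

- its set of model sizes is $A\cup\{\omega\}$, and it satisfies (T1);
- from $\varphi$ one can compute a number $k_\varphi$ such that $Spec_{\mathcal T}(\varphi)$ contains either all or none of the elements of $A\cup\{\omega\}$ greater than $k_\varphi$, and one can decide which is the case.

**Lemma 10.** *Suppose that $\mathcal T$ follows $A$.*

1. *If $A$ catches all sentences, then $\mathcal T$ is tactful.*
2. *If $A$ catches the sentences with at most $k$ variables, then $\mathcal T$ is combinable with every partner whose axioms use at most $k$ variables each.*
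3. *If $A$ is non-empty and omits infinitely many positive integers, then $\mathcal T$ is not gentle, smooth or strongly finitely witnessable.*

*Proof.* For parts 1 and 2, let $\mathcal U$ be a partner, subject to the bound on variables in part 2. We decide whether $Spec_{\mathcal T}(\varphi)$ meets $Spec_{\mathcal U}(\psi)$. If $Spec_{\mathcal T}(\varphi)$ has no element greater than $k_\varphi$, check the sizes up to $k_\varphi$.

Otherwise, let $\chi$ be the conjunction of $Ax(\mathcal U)$, $\psi$ and $dist_{k_\varphi+1}$, with the free variables replaced by fresh constants. In part 2, we can write $\chi$ with $k$ variables. Put $M=\max(k_\varphi,b(\chi))$.

If $\psi\wedge dist_{M+1}$ is not $\mathcal U$-satisfiable, check the sizes up to $M$. If it is, then the spectra meet. Indeed, an infinite model gives the common point $\omega$. A finite model shows that $\chi$ has a model whose cardinality lies in $A$. That cardinality exceeds $k_\varphi$, so it is a common point. Lemma 1 now gives part 2, and with Theorem 1 it gives part 1.

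For part 3, the spectrum of $x=x$ is $A\cup\{\omega\}$, which rules out gentleness and smoothness. Suppose that $wit$ is a strong witness. Then $wit(x=x)$ holds in a $\mathcal T$-interpretation of size $\omega$. For every large enough $m$, we can add fresh variables so that they and the shared-sort variables of $wit(x=x)$ together take exactly $m$ values. Applying the strong witness property to the resulting arrangement gives a model of size $m$. So $A$ contains all large numbers, a contradiction. ∎

### E.1 $\mathcal B_f$

*Proof of Theorem 4.* Given $n$, only finitely many $\chi$ satisfy $f(|\chi|)\le n$, and for each of them we can decide whether $\mu(\chi)=n$. So $B_f$ is decidable. An element of $B_f$ below $f(\ell)$ comes from a sentence of length less than $\ell$, and there are fewer than $2^\ell$ of these. Since $f(\ell)\ge4^\ell$, the set $B_f$ omits infinitely many numbers.

We show that $B_f$ catches all sentences. Fix $\chi$. For a relational sentence $\rho$, let $\chi*\rho$ be the conjunction of $\chi$, the sentence $\exists x.\,Q(x)$, and the relativization of $\rho$ to $Q$. Here $Q$ is a fresh unary predicate, and the symbols of $\rho$ are renamed away from those of $\chi$. Then
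$$Sp(\chi*\rho)=\{n\in Sp(\chi):n\ge\mu(\rho)\}.$$

Some $\rho$ satisfies $f(|\chi*\rho|)\le\mu(\rho)<\omega$. Otherwise, the computable function $\rho\mapsto f(|\chi*\rho|)$ would bound the least finite model of every finitely satisfiable $\rho$, contradicting Trakhtenbrot's theorem. A search through the pairs $(\rho,m)$ with $\mu(\rho)=m$ finds such a $\rho$ effectively from $\chi$. Put $b(\chi)=\mu(\rho)$.

If $\chi$ has a finite model of cardinality at least $b(\chi)$, then
$$f(|\chi*\rho|)\le\mu(\rho)\le\mu(\chi*\rho)<\omega.$$
Hence $\mu(\chi*\rho)\in B_f\cap Sp(\chi)$, as required. Taking a valid $\chi$ shows that $B_f$ is non-empty.

Whether a formula of pure equality holds in some interpretation of a given size is decidable. The answer is the same for all sizes greater than its number of variables. So $\mathcal B_f$ follows $B_f$, and Lemma 10 applies. ∎

### E.2 $\mathcal B_f^+$

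*Proof of Theorem 5.* Apply Lemma 5, with two sorts, to
$$C=(B_f\cup\{\omega\})\times\{\omega\}.$$
This set has no finite points, so (A1) holds. For (A2), halt on discovering that $n_2$ is finite, or that $n_1$ is finite and outside $B_f$.

Let $\mathcal B_f^+$ be $\mathcal T_C$ with its second sort declared private. All points of $C$ have infinite norm. So $n$ lies in the spectrum of $\varphi$ exactly when $n\in B_f\cup\{\omega\}$ and $\varphi$ holds, regardless of the axioms, in some interpretation of size $(n,\omega)$. The signature is relational, so the last condition is decidable, and it does not depend on $n$ once $n$ exceeds the number of variables of $\varphi$. Hence $\mathcal B_f^+$ follows $B_f$, and Lemma 10 applies. ∎

### E.3 $\mathcal D_k$

*Proof of Theorem 6.* Let $\chi_e$ be the sentence with code $e$ if that is a sentence with at most $k$ variables, and a contradiction otherwise.

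The sets $Sp(\chi_e)$ form an NP family. To test whether $n\in Sp(\chi_e)$, guess the values of all terms and atoms of $\chi_e$ under each of the $n^k$ assignments. Check that variables and equalities are evaluated correctly, and that the same symbol applied to the same arguments always receives the same value. Then evaluate the subformulas from the inside out. Consequently, for some constant $c$, the relation $n\in Sp(\chi_e)$ is decidable deterministically in time $O(2^{(e+n)^c})$.

We adapt Post's simple set [14], with a delay in the manner of Ladner [11]. Let $F(m)=2^{2^m}$, $t_0=1$ and $t_{l+1}=F(t_l)$. Put $n$ into $A$ if, for some $e$:

1. $n\in Sp(\chi_e)$ and $n\ge t_{3e}$; and
2. no $m\in Sp(\chi_e)$ satisfies both $m\ge t_{3e}$ and $F(m)\le n$.

*The set $A$ is in NP in unary.* Guess $e\le n$ and verify condition 1. Every $m$ relevant to condition 2 satisfies $e\le m\le\log_2\log_2 n$. So condition 2 can be checked deterministically in time polynomial in $n$.

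*It catches the sentences with at most $k$ variables.* Put $b(\chi_e)=t_{3e}$. If $Sp(\chi_e)$ has an element that is at least $t_{3e}$, let $m_e$ be the least one. Since $F(m)>m$ for all $m$, we have $m_e\in A$. In particular, $A$ is non-empty.

*It omits infinitely many numbers.* The numbers put into $A$ on behalf of $e$ lie in $[m_e,F(m_e))$. This interval meets at most two of the blocks $[t_l,t_{l+1})$. Only indices $e<E$ contribute numbers below $t_{3E}$. So, for every $E$, at least $E$ of the first $3E$ blocks are disjoint from $A$.

The set $C=A\cup\{\omega\}$ satisfies (A1). It also satisfies (A2): halt on discovering that $n$ is finite and outside $A$. Let $\mathcal D_k$ be the one-sorted theory $\mathcal T_C$ of Lemma 5.

This theory satisfies (T1) because it is finitely axiomatized. By Lemma 5, it follows $A$, with $k_\varphi$ the number of variables of $\varphi$. By Lemma 10, it is not gentle, and it is combinable with every partner whose axioms use at most $k$ variables each. These partners include the one with no axioms, so $\mathcal D_k$ is decidable. ∎
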